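\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Samp}{\mathbb{S}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\epsilon}
\newcommand{\ty}{\tilde y}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Po}{\mathrm{Po}}
\newcommand{\tp}{^{\mathsf T}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{conjecture}{Conjecture}

\begin{document}
\title[Planted Constraint Satisfaction and the Hard Regime]{Planted Constraint Satisfaction and the Hard Regime \\ of the Sparse Stochastic Block Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We reduce planted constraint satisfaction to community detection in the stochastic block model with constant average degree. Assume the planted CSP conjecture of Feldman, Perkins, and Vempala, in a version for finite alphabets. Consider any block model with $k$ equal groups and equal, sufficiently large expected degrees, and scale its signal-to-noise ratio so that the Kesten-Stigum threshold is $1$. We show that if this ratio is at most $c/\ln^2 k$, no polynomial-time algorithm labels a fraction $1/k+k^{-10}$ of the vertices correctly. In the planted partition model, exhaustive search labels $99\%$ of them correctly once the ratio exceeds $C(\ln k)/k$. Thus, under this assumption, the hard regime predicted by statistical physics exists, and it reaches to within a factor $O(\ln^2 k)$ of its predicted boundary.
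\end{abstract}

\maketitle

\section{Introduction}

In many inference problems, the data determine the answer long before any known efficient algorithm can find it. Is this a fact about the problems, or only about the algorithms we have tried? One way to find out is to rule out families of algorithms one at a time. Another is to give a reduction, showing that \emph{any} efficient algorithm would also solve a different problem whose hardness is widely accepted.

Here we give such a reduction for the sparse stochastic block model. Identify the $k$ groups with the corners of a regular simplex $\HH_0\subset\R^{k-1}$, scaled so that $\langle a,b\rangle=k\one\{a=b\}-1$. A uniformly random corner has mean zero and identity covariance. Fix a symmetric matrix $J$ of operator norm $1$, and write $[a,b]=a\tp Jb$. Each of $n$ vertices $v$ gets an independent, uniformly random group $x_v$, and each pair $u,v$ is joined independently with probability
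\begin{equation}\label{eq:sbm}
\frac dn\Big(1+\frac{\theta}{\sqrt d}\,[x_u,x_v]\Big)\,.
\end{equation}
Every block model with equally likely groups and equal expected degrees has this form. The choices $J=\Id$ and $J=-\Id$ give the assortative and disassortative \emph{planted partition} models. The \emph{accuracy} of an estimate of $x$ is the fraction of vertices it labels correctly, after applying the best map from its labels to the groups. A random guess has accuracy $1/k+o(1)$.

The signal-to-noise ratio of this model is $\theta^2$, and $\theta^2=1$ is the \emph{Kesten-Stigum threshold}. Above it, polynomial-time algorithms do better than chance~\cite{massoulie,mns,blm,as}. In the planted partition model, exponential-time algorithms already succeed when $\theta^2$ is of order $(\ln k)/k$~\cite{bmnn,as}. Decelle, Krzakala, Moore, and Zdeborov\'a~\cite{dkmz} conjectured that between the two thresholds lies a \emph{hard regime}, where reconstruction is possible but not in polynomial time.

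Banks, Kleinberg, and Moore~\cite{bkm} supported this conjecture by showing that, on random regular graphs, degree-two sum-of-squares proofs fail throughout this regime. Our goal is a statement about all polynomial-time algorithms.

\textbf{Main results.} Our assumption concerns noisy planted constraint satisfaction problems (CSPs) on $N$ variables. It says that if any $r-1$ variables of a constraint look uniformly random, then $N^{r/2-\eps}$ constraints are too few to detect the planted solution efficiently~\cite{fpv}. We state it precisely as Conjecture~\ref{conj} below. It involves no block model and no constant-factor threshold.

\begin{theorem}\label{thm:main}
Assume Conjecture~\ref{conj}. There is an absolute constant $c>0$ with the following property. Fix $k\ge2$, $J$, $0<\delta\le1/2$, and
\[
0<\theta\le\frac{c}{\ln(k/\delta)}\,.
\]
Then for every sufficiently large constant $d$, any polynomial-time algorithm achieves accuracy $1/k+\delta$ in the model~\eqref{eq:sbm} with probability tending to zero as $n\to\infty$.
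\end{theorem}

Comparing this with exhaustive search gives the hard regime.

\begin{theorem}\label{thm:gap}
Assume Conjecture~\ref{conj}. There are absolute constants $c,C>0$ such that, if $J=\pm\Id$,
\[
\frac{C\ln k}{k}\le\theta^2\le\frac{c}{\ln^2k}\,,
\]
and $d$ is a sufficiently large constant, then with high probability exhaustive search has accuracy at least $0.99$, while any polynomial-time algorithm has accuracy less than $1/k+k^{-10}$.
\end{theorem}

Besides being conditional, these theorems fall short of the full conjecture of~\cite{dkmz} in four ways. They stop a factor $O(\ln^2k)$ below the Kesten-Stigum threshold. They need $d$ to be large in terms of the other constants, which excludes planted coloring. They do not rule out an advantage over chance smaller than $ke^{-c/\theta}$. Finally, they concern reconstruction, and not the problem of distinguishing the block model from $G(n,d/n)$.

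\textbf{Related work.} Since~\cite{bkm}, lower bounds up to the Kesten-Stigum threshold have been proved for the local statistics hierarchy~\cite{bmr} and for low-degree polynomials~\cite{hs,bbkmw,sw}. Ding, Hua, Slot, and Steurer~\cite{dhss} and Li~\cite{li} deduce hardness of reconstruction from versions of the low-degree conjecture. These results locate the threshold exactly. However, they either restrict the algorithm, or assume that low-degree polynomials are optimal for a testing problem about the block model itself.

Reductions from planted clique and its variants give hardness for planted dense subgraphs and for block models whose degrees grow with $n$~\cite{hwx,bbh,bb}. We know of no published reduction from a different problem to the planted partition model at constant degree.

Random CSPs have served as a source of hardness since Feige~\cite{feige}. The closest precedent for our reduction is that of Feldman, Perkins, and Vempala~\cite{fpv2}, who solve planted CSPs by turning them into bipartite block models whose vertices are tuples of literals. We take from them the idea of giving each vertex a tuple of variables as an address. Cancelling repeated variables to change the arity of a constraint also drives the reductions among XOR problems in~\cite{bh}. Our amplification step is in the spirit of~\cite{hirahara}, and uses reverse hypercontractivity~\cite{mos}. The main new ingredient is a way to generate the block model, up to a polynomial factor in probability, by a network of bounded depth in which every vertex chooses neighbors with pairwise independent hidden labels.

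\section{Constraints, Layers, and Amplification}

\subsection{Background on planted CSPs}

Let $Q$ be a probability distribution on $\Z_q^L$. A \emph{constraint} is a pair $(I,b)$ with $I\in[N]^L$ and $b\in\Z_q^L$. In the \emph{null} model, the constraints are independent and uniformly random. In the \emph{planted} model, we choose a uniformly random $\sigma\in\Z_q^N$. Then, independently for each constraint, we choose $I$ uniformly, and choose $b$ so that $(\sigma_{I_1},\ldots,\sigma_{I_L})+b$ has distribution $Q$. We say $Q$ has \emph{complexity at least $r$} if each nontrivial character in its Fourier expansion involves at least $r$ coordinates.

\begin{conjecture}\label{conj}
Fix $q\ge 2$, $L\ge r\ge3$, $\eps>0$, and a distribution $Q$ with full support and complexity at least $r$. No family of polynomial-size randomized circuits distinguishes $\lfloor N^{r/2-\eps}\rfloor$ planted constraints from null ones with advantage at least $1/2$ for infinitely many $N$.
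\end{conjecture}

This is Conjecture~1.5 of~\cite{fpv} with three changes. We allow any finite alphabet, we draw indices with replacement as in~\cite{bhlm}, and we let the distinguisher be non-uniform. We use all three. Full support is the noise condition that~\cite{fpv} imposes to defeat Gaussian elimination. Sum-of-squares lower bounds for refutation hold at the same exponent over any finite alphabet~\cite{kmow}.

The version above also passes the low-degree test. Let $\rho(\sigma,\sigma')$ be the covariance, under the null model, of the one-constraint likelihood ratios for $\sigma$ and $\sigma'$. It is a bounded combination of products of at least $r$ averages $N^{-1}\sum_i\chi(\sigma_i-\sigma'_i)$, where $\chi\ne1$ is a character. So the part of the likelihood ratio involving exactly $t$ of the $M$ constraints has squared norm $\binom Mt\E\rho^t\le\big(O(N^{-\eps}t^{r/2})\big)^t$. These terms sum to $o(1)$ over $1\le t\le N^{\eps/r}$.

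\subsection{Two auxiliary models}

Fix $k,J,\delta,\theta$ as in Theorem~\ref{thm:main}, and let $d$ be a large constant. Suppose that some polynomial-time algorithm has accuracy $1/k+\delta$, with probability at least a constant $p_0>0$, on the block model with $n/2$ vertices and average degree $d/2$, for infinitely many even $n$. We work with these $n$ from now on, and we will contradict Conjecture~\ref{conj}. Constants hidden in $O(\cdot)$ as $n\to\infty$ may depend on all the fixed parameters.

Set $T=4k^2$, and define $\lambda$ by
\[
\tfrac12\,\lambda\,(1-1/T)=\theta/\sqrt{d/2}\,.
\]
Then $d\lambda^2$ does not depend on $d$, and is at most $10\,\theta^2$.

Given weights $W_{uv}$, the \emph{Poisson multigraph} has a Poisson number of edges with mean $dW_{uv}/n$ between each pair $u\ne v$, and a Poisson number of loops with mean $dW_{vv}/2n$ at each $v$. Let $\PP$ be the law of $(x,G)$ for the weights $1+\lambda(1-1/T)[x_u,x_v]$. In the \emph{layered} model $\PP_T$, each vertex also has an independent uniform layer $t_v\in[T]$, and the weights are
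\begin{equation}\label{eq:W}
W_{uv}=1+\lambda\,\one\{t_u\ne t_v\}\,[x_u,x_v]\,.
\end{equation}
Call $(x,t)$ \emph{balanced} if each group has $n/kT\pm\sqrt{n\ln n}$ vertices in each layer. Call $x$ balanced if each group has $n/k\pm T\sqrt{n\ln n}$ vertices.

The next two lemmas, proved in the Appendix, show that we only need to imitate the layered model to within a polynomial factor. A \emph{candidate} is an assignment of groups to some $n/2$ vertices. It is \emph{accurate} if it agrees with $x$ on at least $(1/k+\delta)n/2$ of them.

\begin{lemma}\label{lem:amplify}
For every constant $C$ there is a randomized polynomial-time algorithm which, given $G$, lists candidates, and for which
\[
\PP(\text{$x$ is balanced and no listed candidate is accurate})\le n^{-C}\,.
\]
\end{lemma}

\begin{lemma}\label{lem:layers}
For every event $\mathcal E$ determined by $x$, $G$, and independent coins,
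\[
\PP_T(\mathcal E\text{ holds and }(x,t)\text{ is balanced})\le n^{O(1)}\,\PP(\mathcal E)^{1/2}\,.
\]
\end{lemma}

\section{Constructing the Block Model from Pairwise Independent Gates}\label{sec:construct}

Imagine generating $\PP_T$ one layer at a time, with each vertex $v$ choosing its group together with its neighbors in earlier layers. Any two of these neighbors are correlated, since both are biased by $x_v$. This is the obstacle to a reduction, because a CSP below its threshold can only supply tuples that are pairwise independent.

We will cancel this correlation with a \emph{decoy}: a vector $y_v$ that has the same covariance as $x_v$, and is coupled to the fluctuations in $v$'s neighborhood. For $t_u<t_v$ we write
\[
[x_u,x_v]=[x_v-y_v,x_u]+[x_u-y_u,y_v]+[y_u,y_v]\,.
\]
We will realize the first term by edges that $v$ chooses, and the second by edges that $u$ chooses, with pairwise independent endpoints in both cases. The third term is a block model on the decoys, so we repeat the process. After $R$ rounds we make the last decoys public. This leaks information about the earlier ones, but the leak shrinks by a constant factor at each level.

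\subsection{Labels and ports}

Set
\[
R=\lceil10\log_2(k/\delta)\rceil\,,\qquad\eps_j=2^{j-R}\,,\qquad\phi=\frac1{8R+4}\,,\qquad\gamma=\lambda/\phi\,.
\]
We choose the constant $c$ in Theorem~\ref{thm:main} so that
\begin{equation}\label{eq:small}
d\gamma^2\le10^{-4}\,.
\end{equation}
Let $\HH_j=\{\pm1\}^{k-1}$ for $1\le j\le R$. Let $q$ be a large integer, independent of $d$, to be fixed in Lemma~\ref{lem:fixed}.

Each vertex has a \emph{public label} $p=(t,\pi^0,\ldots,\pi^R)$. Here $t$ is its layer, each $\pi^j$ is a distribution on $\HH_j$ whose probabilities are multiples of $1/q$, and $\pi^R$ is a point mass. It also has \emph{hidden labels} $h^0,\ldots,h^R$, where $h^j$ lies in the support of $\pi^j$ and $h^0$ is its group. Starting from $B^0=\Id$, let $m^j$ and $\Sigma^j$ be the mean and covariance of $B^jh$ for $h\sim\pi^j$, and define
\[
y^j=B^jh^j\,,\qquad\ty^j=y^j-m^j\,,\qquad B^{j+1}=(\Sigma^j)^{1/2}\,.
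\]
Thus $y^0=x$ and $\ty^R=0$, while $B^j$ and $m^j$ are public. We only allow $\pi^j$ that are \emph{admissible}, meaning that $\|\Sigma^j\|\le2+j/R$. Point masses are always admissible. There are finitely many possible labels, and they do not depend on $d$.

For $0\le j<R$, a vertex $v$ sees a hidden input $a^j$ and a public input $\mu^j$ from a neighbor $u$:
\[
(a^j,\mu^j)=\begin{cases}
(\ty^j_u,\ m^j_u)&t_u<t_v\\
(\ty^{j+1}_u,\ m^{j+1}_u+\one\{j=0\}\,m^0_u)&t_u>t_v\\
(0,\ 0)&t_u=t_v\,.
\end{cases}
\]
Each vertex has $2R+1$ \emph{ports}: an evidence port and a gate port for each $j<R$, and one offset port. Their kernels are
\begin{align*}
K^{\mathrm{ev},j}_{vu}&=1+\gamma\,[y^j_v,\mu^j]\\
K^{\mathrm{gate},j}_{vu}&=1+\gamma\,[\ty^j_v-y^{j+1}_v,a^j]\\
K^{\mathrm{off}}_{vu}&=1-\gamma\,\one\{t_u<t_v\}\sum_{j<R}[m^j_v+m^{j+1}_v,m^j_u]\,.
\end{align*}
All of these tend to $1$ as $d\to\infty$.

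\begin{lemma}\label{lem:identity}
For any labels, $W_{uv}=\frac12+\phi\sum_i\big(K^i_{vu}+K^i_{uv}\big)$, where $i$ ranges over the ports.
\end{lemma}

\begin{proof}
The constant terms agree since $\phi(2R+1)=1/4$. If $t_u=t_v$ there are no others, so let $t_u<t_v$. After removing the factor $\phi\gamma=\lambda$, the gate ports at level $j$ contribute
\[
[\ty^j_u,\ty^j_v]-[\ty^{j+1}_u,\ty^{j+1}_v]-[\ty^j_u,m^{j+1}_v]-[\ty^{j+1}_v,m^{j+1}_u]\,.
\]
The evidence and offset ports together contribute
\[
[y^0_u,m^0_v]+\sum_{j<R}\big([\ty^j_v,m^j_u]+[\ty^j_u,m^{j+1}_v]\big)\,.
\]
Since $\ty^R=0$, the total is $[\ty^0_u,\ty^0_v]+[\ty^0_v,m^0_u]+[y^0_u,m^0_v]=[x_u,x_v]$.
\end{proof}

\subsection{Evidence and gates}

Call a vertex \emph{heavy} if its degree exceeds $2d$, and \emph{light} otherwise. Suppose the edges at evidence port $j$ have public inputs $\mu_e$. The likelihood of $h^j$, its average, and the resulting posterior are
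\[
\Lambda^j(h)=\prod_e\big(1+\gamma[B^jh,\mu_e]\big)\,,\qquad
\bar\Lambda^j=\frac1{|\HH_j|}\sum_h\Lambda^j(h)\,,\qquad
\bar\pi^j(h)=\frac{\Lambda^j(h)}{|\HH_j|\,\bar\Lambda^j}\,.
\]
We set $\Lambda^R=1$. A \emph{rounding} assigns to each $\bar\pi^j$ a probability distribution $w(\,\cdot\mid\bar\pi^j)$ on admissible $\pi^j$ whose mean is $\bar\pi^j$. It may depend on $t,\pi^0,\ldots,\pi^{j-1}$. At heavy vertices, and at level $R$, we round to a point mass at a sample from $\bar\pi^j$. The other roundings are chosen in Lemma~\ref{lem:fixed}.

The next lemma, proved in the Appendix, couples a decoy to a neighborhood. For a function of independent random variables, let $\Pi$ denote the orthogonal projection onto sums of functions of at most two of them.

\begin{lemma}\label{lem:read}
Fix $k$ and $C$, and let $D$ be sufficiently large. Let $\{\xi_e\}$ be at most $D$ independent, finitely supported random vectors in $\R^{k-1}$ with mean zero, such that $|\xi_e|\le C/\sqrt D$ and $\sum_e\E\,\xi_e\xi_e\tp\preceq\Id/32$. Then there is a function $F(s,\xi)>0$, whose average over $s\in\{\pm1\}^{k-1}$ is $1$ for every $\xi$, such that for every $s$
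\begin{equation}\label{eq:F}
\Pi F(s,\cdot)=1+\sum_e\langle s,\xi_e\rangle+\sum_{e<e'}\xi_e\tp(ss\tp-\Id)\,\xi_{e'}\,.
\end{equation}
\end{lemma}

Fix the public labels, and let $\mathcal P$ be the set of edges at gate port $j$ of $v$. Under the \emph{reference law}, $h^j_v$ is drawn from $\pi^j_v$, and each input $a_e$ is computed from an independent draw from the appropriate distribution in the neighbor's public label. The vectors $\xi_e=2\gamma B^{j+1}_vJa_e$ then have mean zero and covariance at most $36\gamma^2\,\Id$.

If $v$ is light, \eqref{eq:small} lets us apply Lemma~\ref{lem:read} with $D=\lceil2d\rceil$ to any set $A$ of its edges. Call the resulting function $F_A$. It depends only on the edges in $A$. If $v$ is heavy, set $F_A=1$. The \emph{gate} $(v,j)$ is the positive function
\begin{equation}\label{eq:Phi}
\Phi^j_v=2^{-|\mathcal P|}\sum_{A\subseteq\mathcal P}F_A(h^{j+1}_v,\xi)\prod_{e\in\mathcal P\setminus A}\big(1+2\gamma[\ty^j_v-y^{j+1}_v,a_e]\big)\,.
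\end{equation}
We call $h^j_v$ its \emph{output} and $h^{j+1}_v$ its \emph{anchor}. At a heavy vertex $\ty^j_v=y^{j+1}_v=0$, so $\Phi^j_v=1$.

\begin{lemma}\label{lem:gate}
Fix the anchor. Under the reference law, the average of $\Phi^j_v$ over its inputs is $1$. So is its average over its output and all but any two of its inputs.
\end{lemma}

\begin{proof}
Write $y=y^{j+1}_v$ and $\ty=\ty^j_v$, and put $z_e=\gamma Ja_e$. In each term of~\eqref{eq:Phi} the factors depend on disjoint sets of inputs, and each edge lies in $A$ with probability $1/2$. So~\eqref{eq:F} gives
\[
\Pi\Phi^j_v=1+\sum_e\langle y+(\ty-y),z_e\rangle+\sum_{e<e'}z_e\tp Vz_{e'}\,,
\]
where $\Pi$ acts on the inputs and
\[
V=(yy\tp-\Sigma^j_v)+y(\ty-y)\tp+(\ty-y)y\tp+(\ty-y)(\ty-y)\tp=\ty\ty\tp-\Sigma^j_v\,.
\]
The constant term gives the first claim. The second follows because $\ty$ has mean zero and covariance $\Sigma^j_v$.
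\end{proof}

\subsection{The sampler}

Call a distribution $\nu$ on public labels \emph{centered} if each $m^j$ has mean zero within each layer. Given a centered $\nu$ and the roundings, we generate a labeled multigraph as follows.

\emph{Step 1.} Independently for each vertex $v$, choose a uniform layer and a Poisson number $d_v$ of half-edges with mean $d$. Assign each half-edge to each port with probability $\phi$, and leave it \emph{open} with the remaining probability $3/4$. Then, for $j=0,\ldots,R$ in turn:
\begin{itemize}
\item draw a provisional $h\in\HH_j$ uniformly;
\item let each half-edge at evidence port $j$ independently \emph{request} a public label $p$ with probability $\nu(p)\big(1+\gamma[B^jh,\mu^j]\big)$, where $\mu^j$ is the input that $p$ would supply;
\item discard $h$, compute $\bar\pi^j$ from the requests, and draw $\pi^j$ from $w(\,\cdot\mid\bar\pi^j)$.
\end{itemize}
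Finally, each half-edge at the offset port requests $p$ with probability $\nu(p)K^{\mathrm{off}}$, and each half-edge at a gate port requests $p$ with probability $\nu(p)$. All these probabilities sum to one because $\nu$ is centered.

A \emph{partner} for a request is an unmatched open half-edge at a vertex with the requested label.

\emph{Step 2.} Match each half-edge at an evidence or offset port, or at any port of a heavy vertex, to a uniformly random partner.

\emph{Step 3.} The labels $h^R_v$ are determined by $\pi^R_v$. For $j=R-1,\ldots,0$, visit the vertices in order of increasing layer. At $v$, choose $h^j_v$, together with distinct partners for the unmatched half-edges at gate port $j$, with probability proportional to $\pi^j_v(h^j_v)\,\Phi^j_v$. Every other hidden label on which $\Phi^j_v$ depends has already been chosen.

\emph{Step 4.} Match the remaining open half-edges uniformly at random.

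We condition Step~1 on the total degree being even, which has probability at least $1/2$, and we give up if we run out of partners. Let $\Samp$ denote the law of this process. The next two lemmas are proved in the Appendix. The first says that the supply of each label can be made proportional to the demand for it, while the public labels say almost nothing about the groups.

\begin{lemma}\label{lem:fixed}
There is a $q$ such that, for all large $d$, there are roundings and a centered $\nu$ with the following properties. In Step~1, before conditioning on parity, each vertex contributes in expectation $3d\nu(p)/4$ open half-edges with label $p$ and $d\nu(p)/4$ requests for $p$. Moreover, $\E|m^0_v|^2\le6k\eps_0$.
\end{lemma}

We fix these choices. For $p$ in the support of $\nu$, let $X_p$ be the number of open half-edges with label $p$, and let $U_p$ be the number of them left for Step~4. Let $X$ and $U$ be the totals. The \emph{normalizer} of a gate is the average of $\Phi^j_v$ over $h^j_v\sim\pi^j_v$ and uniformly random distinct partners, at the time the gate is processed.

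\begin{lemma}\label{lem:typical}
With high probability the run is \emph{typical}: it does not give up, $(x,t)$ is balanced, $U_p=dn\nu(p)/2\pm\sqrt{n\ln n}$ for every $p$, and every normalizer is $1+O(1/n)$.
\end{lemma}

\subsection{Comparing the sampler with the block model}

\begin{theorem}\label{thm:dominate}
For every event $\mathcal E$ determined by $x$, $G$, and independent coins,
\[
\Samp(\mathcal E)\le o(1)+n^{O(1)}\,\PP(\mathcal E)^{1/4}\,,
\]
where the implied constants do not depend on $\mathcal E$.
\end{theorem}

\begin{proof}
An \emph{outcome} of the sampler records the degrees, the role of each half-edge, all the labels, and the matching $\mathcal M$. Define its weight as
\[
\mathcal W=\prod_v\bigg(\prod_{j\le R}\bar\Lambda^j_v\;w(\pi^j_v\mid\bar\pi^j_v)\;\pi^j_v(h^j_v)\ \prod_{j<R}\Phi^j_v\ \prod_{e\text{ at $v$'s offset port}}K^{\mathrm{off}}_e\bigg)\,.
\]
In a typical outcome, the product of the normalizers is bounded below by a constant. So its probability is at most
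\begin{equation}\label{eq:S}
O(1)\;T^{-n}\prod_v\frac{e^{-d}d^{d_v}}{d_v!}\cdot\phi^{X-U}\Big(\frac34\Big)^{X}\cdot\frac{\mathcal W}{(U-1)!!}\prod_p\frac{\nu(p)^{X_p-U_p}\,U_p!}{X_p!}\,.
\end{equation}
In the layered model, numbering the half-edges at each vertex at random gives
\begin{equation}\label{eq:PT}
\PP_T(x,t,\mathcal M)=(kT)^{-n}\exp\Big(-\frac d{2n}\sum_{u,v}W_{uv}\Big)\prod_v\frac1{d_v!}\prod_{e\in\mathcal M}\frac{dW_e}n\,.
\end{equation}
Now define
\begin{equation}\label{eq:Z}
Z(x,t,\mathcal M)=\sum\frac{k^n\,\phi^{X-U}\,2^{-U/2}\,\mathcal W}{\prod_eW_e}\,.
\end{equation}
The sum is over all labels consistent with $x$ and $t$, and all assignments of roles in which every edge has at least one open end.

Write $\Po(\alpha;i)=e^{-\alpha}\alpha^i/i!$. There are $X-U/2$ edges, so dividing~\eqref{eq:S} by~\eqref{eq:PT} and by the corresponding term of~\eqref{eq:Z} leaves
\[
O(1)\,\exp\Big(\frac d{2n}\sum_{u,v}(W_{uv}-1)\Big)\;\frac{\Po(dn/2;U)}{\Po(dn/4;U/2)}\prod_p\frac{\Po(3dn\nu(p)/4;X_p)}{\Po(dn\nu(p)/2;U_p)}\,.
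\]
The exponent is $O(\ln n)$, since the sum of $x_v$ over each layer is $O(\sqrt{n\ln n})$. The numerators are at most $1$, and the denominators are at least $n^{-O(1)}$ by Stirling's formula. Hence
\begin{equation}\label{eq:dom}
\Samp(x,t,\mathcal M,\text{ typical})\le n^{O(1)}\,Z(x,t,\mathcal M)\;\PP_T(x,t,\mathcal M)\,.
\end{equation}

It remains to bound the second moment of $Z$. To do so, we write it in terms of a random procedure at each vertex. Orient the edges. Given $x_v$, $t_v$, $d_v$, and labels for the tails of its incoming edges, $v$ picks an independent uniform point in $[0,W_e/2]$ for each incoming edge $e$. It then marks off consecutive subintervals of $[0,W_e/2]$, and \emph{claims} $e$ when the point falls in one of them. Starting from $h^0=x_v$, it does the following for $j=0,\ldots,R-1$.
\begin{itemize}
\item It claims edges for evidence port $j$, using intervals of length $\phi K^{\mathrm{ev},j}$.
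\item It chooses $\pi^j$ with probability $w(\pi^j\mid\bar\pi^j)\,\pi^j(h^j)/\bar\pi^j(h^j)$.
\item It claims a set $A$ for gate port $j$, using intervals of length $\phi/2$.
\item It chooses $h^{j+1}$ with probability $F_A(h^{j+1},\xi)/|\HH_{j+1}|$.
\item It claims more edges for gate port $j$, using intervals of length $\frac\phi2\big(1+2\gamma[\ty^j-y^{j+1},a_e]\big)$.
\end{itemize}
Finally it lets $\pi^R$ be the point mass at $h^R$, and claims edges for the offset port using intervals of length $\phi K^{\mathrm{off}}$. For large $d$ the lengths are positive and add up to about $1/4$, so they fit. Both choices of labels are probability distributions, by the definition of a rounding and by Lemma~\ref{lem:read}. Write $\omega_v$ for all the labels of $v$, and let $P_v(\omega_v\mid\text{tails})$ be the probability that this procedure produces them.

We claim that $Z$ is the average, over a uniformly random orientation $o$, of
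\[
Z_o=\sum_\omega\prod_vP_v\big(\omega_v\mid(\omega_u)_{u\to v}\big)\,.
\]
Expand this average according to which edges are claimed. An edge claimed with an interval of length $l$ contributes $\frac12\cdot l/(W_e/2)=l/W_e$. An unclaimed edge affects neither endpoint's labels, so we may sum over its two orientations. By Lemma~\ref{lem:identity} it contributes
\[
\frac{W_{uv}-\phi\sum_i(K^i_{vu}+K^i_{uv})}{W_{uv}}=\frac1{2W_{uv}}\,.
\]
The kernels at evidence port $j$ multiply to $\Lambda^j(h^j)=|\HH_j|\,\bar\Lambda^j\,\bar\pi^j(h^j)$, and the sum over $A$ gives $\phi^{|\mathcal P|}\Phi^j_v$. The factors $|\HH_j|$ telescope to $k/|\HH_R|$, and $1/|\HH_R|$ is the level-$R$ factor of $\mathcal W$. This gives~\eqref{eq:Z}, proving the claim.

Now draw $(x,t,\mathcal M)$ from $\PP_T$, and orient it at random. The \emph{class} of a vertex is its group and layer. Condition on the classes, the degrees, the direction of each half-edge, and the class at its other end. For each ordered pair of classes, heads are then matched to tails by an independent uniform bijection.

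Fix two labelings $\omega,\omega'$. Their \emph{profile} $\alpha$ records, for each pair of classes, the empirical distribution of $(\omega_u,\omega'_u)$ over the tails. The labels seen by the heads are distributed as independent samples from $\alpha$, conditioned on having exactly the right counts. If $G$ has $E$ edges, this condition has probability at least $(E+1)^{-O(1)}$, since the right counts are the most likely of $(E+1)^{O(1)}$ possibilities. Therefore
\[
\E\prod_vP_v(\omega_v\mid\text{tails})\,P_v(\omega'_v\mid\text{tails}')\le(E+1)^{O(1)}\prod_vP^\alpha_v(\omega_v,\omega'_v)\,,
\]
where $P^\alpha_v$ is the law of the two outputs at $v$ when its tails are sampled independently from $\alpha$. Each $P^\alpha_v$ is a probability distribution, so the last product sums to at most $1$ over all pairs with profile $\alpha$. There are $(E+1)^{O(1)}$ profiles, and $E$ is Poisson with mean $O(n)$ given $x$ and $t$. Thus $\E Z^2\le\E Z_o^2\le n^{O(1)}$.

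The theorem follows from~\eqref{eq:dom}, the Cauchy-Schwarz inequality, and Lemmas~\ref{lem:layers} and~\ref{lem:typical}.
\end{proof}

\section{Simulating the Gates with a Planted CSP}

Only Step~3 of the sampler involves the hidden labels. We now show how to carry it out without knowing them, using the constraints of a planted CSP.

\subsection{Addresses}

A \emph{node} is a pair $(v,j)$. The nodes $(v,R)$ form stage $0$. The others fall into stages $1,\ldots,RT$, one for each level and layer, numbered in the order of Step~3. A partner at $u$ for the gate $(v,j)$ has \emph{input node} $(u,j)$, $(u,j+1)$, or $(u,R)$, according to whether $t_u$ is less than, greater than, or equal to $t_v$. The input nodes and the anchor $(v,j+1)$ all lie in earlier stages than $(v,j)$.

With $D=\lceil2d\rceil$, set
\[
g_s=(4D)^{s+1}\,,\qquad g_*=g_{RT}\,,\qquad\ell=10g_*\,,\qquad N=\lceil n^{1/\ell}\rceil\,,\qquad r=2(\ell+g_0+g_*)\,.
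\]
We will use $M=N^{r/2-1}$ constraints on $N$ variables over $\Z_q$.

Each node of stage $s$ will get an \emph{address} $I\in[N]^{\ell+2g_s}$, whose \emph{value} is $\sigma(I)=\sum_i\sigma_{I_i}$. For each $\pi^j$, fix a map $\psi:\Z_q\to\HH_j$ that carries the uniform distribution to $\pi^j$. The hidden label of the node is defined to be $\psi(\sigma(I))$. Nodes of stage $0$ get uniformly random addresses.

\subsection{The constraints}

The \emph{type} of a gate consists of its stage, the public label of its vertex, and the requests of its unmatched half-edges. There are at most $D$ of these requests, so there are finitely many types.

For a type at stage $s$, we define a distribution on strings over $\Z_q$ that are divided into blocks. There is one block for the output, one for the anchor, and one for each input, each as long as the address of the corresponding node. There are also two \emph{mask} blocks, each of length $g_*-g_s$. Writing $z$ for the sum of the entries in a block, the density relative to the uniform distribution is
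\[
\Phi\big(\psi(z_{\mathrm{out}}+z_{\mathrm{mask}}-z_{\mathrm{mask}'}),\ \psi(z_{\mathrm{anchor}}),\ \psi(z_1),\ \psi(z_2),\ldots\big)\,.
\]
Each character in its Fourier expansion involves a union of whole blocks. By Lemma~\ref{lem:gate}, a nontrivial one involves either the output, both masks, and at least one input, or else at least three inputs. So it involves at least $\min\{r,3\ell\}=r$ coordinates.

For each layer $t$ we also define a \emph{test} type. It has three blocks, each as long as the address of a node $(v,0)$ in that layer, and its density is $\frac12+\frac q2\one\{z_1+z_2+z_3=0\}$.

Let $Q$ be the product of the distributions of all the types. It has full support and complexity at least $r$, and it does not depend on $n$. Each constraint for $Q$ splits into one constraint of each type, and these are independent given $\sigma$. We keep an independent Poisson number of each type, with mean $M/2$. To each block of each constraint we attach an independent uniform \emph{tag} in $[N]$.

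\subsection{The simulation}

We run Steps~1, 2, and~4 as written, with the real constants hard-wired to $O(\ln n)$ bits. We give up if any degree exceeds $\ln n$.

The \emph{name} of a node is its address, together with a serial number that distinguishes it from other nodes of its stage with that address. Likewise, we name each partner for a request by the address of its input node and a serial number. We give up if a serial number exceeds $N$. The indices and tag of a block then spell out at most one name.

To process the gate $(v,j)$, we look at the constraints of its type whose anchor block names $(v,j+1)$. We accept such a constraint if $b=0$, its two mask blocks have identical indices, and its input blocks name distinct partners for the requests. We choose an accepted constraint at random, giving up if there is none. We use the partners it names, and the indices in its output block become the address of $(v,j)$.

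\begin{lemma}\label{lem:simulate}
If the constraints are planted, the outcome of this simulation, including the hidden labels, is within total variation distance $o(1)$ of $\Samp$.
\end{lemma}

\begin{proof}
Condition on $\sigma$. With high probability, $|N^{-1}\sum_i\chi(\sigma_i)|\le N^{-1/2}\ln N$ for each character $\chi\ne1$. The value of a uniformly random address is then uniform up to a factor $1+O(\beta)$, where $\beta=N^{-\ell/2-1}$. Also condition on Step~1. With high probability, all degrees are at most $\ln n$, and every request will have $\Omega(n)=\Omega(N^\ell)$ partners throughout.

Different gates look at disjoint parts of a Poisson process, so each sees a fresh Poisson process given the past. Since $\Phi$ is bounded above and below by positive constants, the expected number of constraints accepted by a gate at stage $s$ is at least a constant times
\[
M\cdot N^{-(g_*-g_s)}\cdot N^{-(\ell+2g_{s-1}+1)}\cdot N^{-D(2g_{s-1}+1)}=N^{g_0-1+g_s-(D+1)(2g_{s-1}+1)}\ge N\,.
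\]
The three factors after $M$ account for the masks, the anchor, and the inputs. So with high probability every gate accepts some constraint.

In an accepted constraint the masks cancel. Hence the output address and the partners are chosen with probability proportional to $\Phi^j_v$, evaluated at the true hidden labels. In particular, each new address takes any given value with probability $O(1/(nN^2))$. A union bound shows that, with high probability, no $\ell$ nodes of a stage share an address, so all serial numbers are $O(\ln n)$.

Thus, given the past, each gate chooses $h^j_v$ and its partners as in Step~3, up to a factor $1+O(\beta)$. This contributes $O(\beta^2)$ to the relative entropy between the two processes. The total is $O(n\beta^2)=o(1)$, and Pinsker's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Given the constraints, we run the simulation, answering ``null'' if it gives up. We then run the algorithm of Lemma~\ref{lem:amplify} on the resulting graph. If the constant $C$ in that lemma is large enough, then Theorem~\ref{thm:dominate} and Lemmas~\ref{lem:typical} and~\ref{lem:simulate} show that, in the planted case, some candidate is accurate with high probability. We detect this with the test constraints, which have not yet been used.

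Let $z_v$ be the value of the address of $(v,0)$, so that $x_v=\psi_v(z_v)$. Given a candidate $\hat x$, put $\hat x_v=0$ outside its domain, and define
\[
f_v(z)=\langle\hat x_v,\ \psi_v(z)-m^0_v\rangle=\sum_{\chi\ne1}\hat f_v(\chi)\,\chi(z)\,.
\]
We can compute these functions, and they have mean zero on $\Z_q$. By Lemma~\ref{lem:fixed}, with high probability $\sum_v|m^0_v|^2\le7k\eps_0n$. Since $\eps_0\le(\delta/k)^{10}$, an accurate candidate has
\[
\sum_vf_v(z_v)\ge k\delta n/2-kn\sqrt{7\eps_0}\ge k\delta n/4\,.
\]
So for some layer $t$ and some $\chi\ne1$, the average of $\hat f_v(\chi)\chi(z_v)$ over layer $t$ has absolute value at least $\eta=k\delta/(4qT)$.

For each layer, take $N$ test constraints whose three blocks name nodes $(u,0),(v,0),(w,0)$ of that layer, answering ``null'' if there are too few. The expected number available is $\Omega(MN^{-3(2g_*+1)})$, which is far more than $N$. In each of them $u,v,w$ are independent and uniform in the layer. Let $\zeta$ be minus the sum of the entries of $b$. In the planted case, $\zeta=z_u+z_v+z_w$ with probability $1/2$, and otherwise $\zeta$ is uniform. For each candidate, layer, and $\chi\ne1$, we average
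\[
\hat f_u(\chi)\,\hat f_v(\chi)\,\hat f_w(\chi)\,\chi(\zeta)
\]
over these $N$ constraints. We answer ``planted'' if any of the averages exceeds $\eta^3/4$ in absolute value.

In the planted case, one of the averages has expectation at least $\eta^3/2$ in absolute value. In the null case, each $\zeta$ is uniform and independent of everything else, so all of them have expectation zero. There are polynomially many averages, each of $N=n^{\Omega(1)}$ bounded independent terms. By Hoeffding's inequality, we answer correctly with high probability in both cases. This contradicts Conjecture~\ref{conj} with $\eps=1$. \qed

\medskip
We close by noting where the factor $\ln^2k$ comes from. Each edge can be chosen by only one gate, so the $R$ levels must share the edges, and this magnifies the bias on each edge from $\lambda$ to $\gamma=O(R\lambda)$. We take $R$ of order $\ln k$ because the information leaked about the groups has to be polynomially small in $k$. A way for several levels to use the same edges would be a natural step toward the Kesten-Stigum threshold itself.

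\appendix

\section{Proof of Theorem~\ref{thm:gap}}

The lower bound is Theorem~\ref{thm:main} with $\delta=k^{-10}$. The upper bound is a first moment argument as in~\cite{bmnn}, which we include to make the accuracy explicit.

Let $J=\pm\Id$ and $\lambda_0=\theta/\sqrt d\le1/k$. Among partitions whose groups have size $n/k\pm n^{2/3}$, choose one with the most within-group edges if $J=\Id$, and the fewest if $J=-\Id$. For any such partition, let $\alpha_{ab}$ be $k/n$ times the number of vertices it places in group $a$ whose true group is $b$. Its expected number of within-group edges is
\[
\frac{dn}{2k}\Big(1\pm\lambda_0\big(\|\alpha\|_F^2-1\big)\Big)+o(n)\le\frac{dn}k\,.
\]
Put $\eps=1/300$. By the Chernoff bound, a deviation of $\eps dn\lambda_0/2$ has probability at most $2e^{-\eps^2k\theta^2n/12}$. If $C$ is large, then with high probability none of the at most $k^n$ partitions deviates this much.

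The planted partition has $\|\alpha\|_F^2=k+o(1)$, so the chosen one has $\|\alpha\|_F^2\ge(1-2\eps)k-o(1)$. Since $\alpha$ is within $o(1)$ of a doubly stochastic matrix, Birkhoff's theorem gives a permutation matrix whose inner product with $\alpha$ is at least $\|\alpha\|_F^2-o(1)$. So the accuracy is at least $1-2\eps-o(1)$.

\section{Proof of Lemmas~\ref{lem:amplify} and~\ref{lem:layers}}

We use the following consequence of reverse hypercontractivity~\cite{mos}. Let $Y'$ be drawn from a product measure $\mu$ on a finite set, and obtain $Y$ by resampling each coordinate independently with probability $1/4$. There is an absolute constant $C_1$ such that
\begin{equation}\label{eq:mos}
\mu(\mathcal A),\mu(\mathcal B)\ge\eps\quad\text{implies}\quad\Pr[Y\in\mathcal A,\ Y'\in\mathcal B]\ge\eps^{C_1}\,.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:amplify}]
By permuting the vertices at random, we may assume that the given algorithm's success probability, conditioned on the groups, depends only on their sizes. By Chebyshev's inequality, there is a list of sizes, each $n/2k+O(\sqrt n)$, for which this probability is at least $p_0/2$. Fix a balanced $x$, and call a set of $n/2$ vertices \emph{suitable} if its groups have these sizes. By Stirling's formula, a random set is suitable with probability $n^{-O(1)}$.

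In one \emph{trial}, we choose a random set $S$ of $n/2$ vertices and form a simple graph $Y$ on it. We keep each pair that is adjacent in $G$ with probability $1/2$, and we also add each pair with probability $d/2n$. We run the algorithm on $Y$, and list its output under all $k^k$ maps from labels to groups.

Given $x$ and a suitable $S$, the law $\mu$ of $Y$ is a product measure. Its edge probabilities are within $O(n^{-2})$ of those in the algorithm's model, so the two are within total variation distance $o(1)$. Let $\mathcal A$ be the set of graphs on which the algorithm succeeds with probability at least $p_0/4$. Then $\mu(\mathcal A)\ge p_0/5$.

For each pair $e$ and each $i\in\{0,1\}$, we have $\Pr[Y_e=i\mid G]\ge\frac14\Pr[Y_e=i]$. So we can generate $Y$ from $G$ by first generating a graph $Y'$, whose law is also $\mu$, and then resampling each pair with probability $1/4$. Put $\eps=n^{-C}/4$, and let $\mathcal B$ be the set of $Y'$ for which $\Pr[Y\in\mathcal A\mid Y']<\eps^{C_1}$. By~\eqref{eq:mos}, $\mu(\mathcal B)<\eps$.

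By Markov's inequality, with probability at least $1-2\eps$ the graph $G$ satisfies
\[
\Pr[Y'\notin\mathcal B\mid G,\ S\text{ suitable}]\ge1/2\,.
\]
For such $G$, each trial lists an accurate candidate with probability $n^{-O(1)}$. Polynomially many trials therefore suffice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:layers}]
This is a second moment calculation in the style of~\cite{an}. Fix $x$. Let $L_t$ be the likelihood ratio of $G$ under $\PP_T$ with layers $t$, relative to $\PP$, and let $\bar W$ denote the weights of $\PP$. For Poisson edges,
\[
\E_{\PP}L_tL_{t'}=\exp\bigg(\frac{d\lambda^2}{2n}\sum_{u,v}\frac{[x_u,x_v]^2}{\bar W_{uv}}\Big(\one\{t_u=t_v\}-\frac1T\Big)\Big(\one\{t'_u=t'_v\}-\frac1T\Big)\bigg)\,.
\]
Suppose group $a$ has $n_a$ vertices. Let $\alpha_a$ be the empirical distribution of $(t_v,t'_v)$ on it, viewed as a $T\times T$ matrix, and let $\alpha_*$ be uniform. Summing the product of the last two factors over $u$ in group $a$ and $v$ in group $b$ gives $n_an_b$ times the inner product of $\alpha_a$ and $\alpha_b$ after their rows and columns are centered. Centering is an orthogonal projection that annihilates $\alpha_*$. Since $d\lambda^2\le1$ and $\bar W\ge1/2$, the exponent is at most
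\[
\frac{k^2}n\Big(\sum_an_a\|\alpha_a-\alpha_*\|_F\Big)^2\le k^2\sum_an_a\|\alpha_a-\alpha_*\|_F^2\,.
\]
If $(x,t)$ is balanced, every entry of $\alpha_a$ is at most $2/T$. The second derivative of $z\ln z$ is at least $T/2$ in this range. So the relative entropy of $\alpha_a$ with respect to $\alpha_*$ is at least $(T/4)\|\alpha_a-\alpha_*\|_F^2$, and $T/4=k^2$.

Thus the probability that independent uniform $t,t'$ produce given matrices $\alpha_a$ is small enough to cancel the exponential. There are $n^{O(1)}$ choices of these matrices. Hence $\E_t[L_t\one\{(x,t)\text{ balanced}\}]$ has second moment $n^{O(1)}$, and the Cauchy-Schwarz inequality gives the lemma.
\end{proof}

\section{Proof of Lemma~\ref{lem:read}}

We use a combination of Riesz products. In this proof, asymptotic notation refers to $D\to\infty$. For $z\in\R^{k-1}$, expand
\[
f(s,z)=\prod_{l=1}^{k-1}\Big(1+\frac{s_l}4\sin4z_l\Big)=\sum_{\tau\in\{0,\pm4\}^{k-1}}c_\tau(s)\,e^{i\langle\tau,z\rangle}\,,
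\]
and define the real function
\[
F_0(s,\xi)=\sum_\tau c_\tau(s)\prod_e\big(1+i\langle\tau,\xi_e\rangle\big)\,.
\]
The average of $f$ over $s$ is $1$, so the same holds for $F_0$. At $z=0$, the function $f$ has value $1$, gradient $s$, and Hessian $ss\tp-\Id$. Since the $\xi_e$ are independent with mean zero, $F_0$ satisfies~\eqref{eq:F}. It remains to make it positive.

Let $z=\sum_e\xi_e$ and $V=\sum_e\xi_e\xi_e\tp$. Then
\[
\prod_e\big(1+i\langle\tau,\xi_e\rangle\big)=\exp\Big(i\langle\tau,z\rangle+\tfrac12\tau\tp V\tau+O(D^{-1/2})\Big)\,,
\]
so $F_0=O(1)$. If $V\preceq\Id/16$, let $\zeta$ be a centered Gaussian with covariance $\Id/16-V$. Then $e^{\tau\tp V\tau/2}=e^{|\tau|^2/32}\,\E e^{i\langle\tau,\zeta\rangle}$, and so
\[
F_0=\E_\zeta\prod_l\Big(1+\frac{\sqrt e}4\,s_l\sin4(z_l+\zeta_l)\Big)+o(1)\ge2^{-(k-1)}-o(1)\,.
\]

Let $\mathcal B$ be the event that $V\not\preceq\Id/16$. Each entry of $V$ is a sum of at most $D$ independent terms of size $O(1/D)$, and $\E V\preceq\Id/32$. By Hoeffding's inequality, $\mathcal B$ has probability $e^{-\Omega(D)}$, even conditioned on any two of the $\xi_e$. Put $F_1=(F_0-1)\one_{\mathcal B}$, and define
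\[
F=F_0-F_1+\Pi F_1\,.
\]
The function $\Pi F_1$ is a signed sum of $O(D^2)$ conditional expectations of $F_1$ given at most two variables, so it is uniformly $o(1)$. Thus $F=1+o(1)$ on $\mathcal B$ and $F=F_0+o(1)$ elsewhere, and so $F>0$. Finally $\Pi F=\Pi F_0$, and $F$ averages to $1$ over $s$ because $F_1$ averages to $0$.

\section{Proof of Lemma~\ref{lem:fixed}}

We first describe the law $\nu^*$ that the public labels will have in the limit $d\to\infty$. Triangulate the simplex of distributions on $\HH_j$ into cells of diameter $O(1/q)$, whose vertices have probabilities that are multiples of $1/q$. To \emph{discretize} a distribution, move it to a vertex of its cell, with probabilities given by its barycentric coordinates. If the result is not admissible, replace it by a point mass at a sample from it. This operation preserves the mean, and its law depends continuously on the starting point.

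Under $\nu^*$, the layer is uniform and $\pi^R$ is a uniformly random point mass. For $j<R$, we draw $h\in\HH_j$ uniformly and observe $\sqrt{\eps_j}\,h+\zeta$, where $\zeta$ is a standard Gaussian. We then discretize the posterior of $h$ to get $\pi^j$. We claim that, if $q$ is large,
\begin{equation}\label{eq:star}
\E_{\nu^*}\,m^j(m^j)\tp\preceq5\eps_j\,\Id\qquad\text{for all }j\,.
\end{equation}

For $j=R$ this holds because $\|B^R\|^2\le3$. For $1\le j<R$, the posterior is a product measure. Its coordinate means $\tanh(\eps_jh_l+\sqrt{\eps_j}\,\zeta_l)$ are independent and centered, with second moment at most $\eps_j+\eps_j^2\le3\eps_j/2$. Its covariance is at most $\Id$, so for large $q$ every vertex of its cell has $\|\Sigma^j\|\le\|\Sigma^{j-1}\|+1/R$ and is admissible. Since $\|B^j\|^2\le3$, this gives~\eqref{eq:star}.

For $j=0$, let $P_a$ be the density of the observation when $h=a$, and let $\pi$ be the posterior. Its mean has squared length $k\sum_a\pi(a)^2-1$. By Jensen's inequality,
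\[
\E\,k\sum_a\pi(a)^2=\E_a\int\frac{P_a^2}{\E_bP_b}\le\E_{a,b}\int\frac{P_a^2}{P_b}=1+\frac{k-1}k\big(e^{2k\eps_0}-1\big)\,.
\]
By symmetry, the covariance of the posterior mean is a multiple of the identity, so it is at most $3\eps_0\,\Id$.

Next, the covariance of $\pi$ has norm at most $k\max_a\pi(a)$. This is below $1.9$ unless some $\ln(\pi(a)/\pi(b))$ exceeds $0.6$. Given $h$, each of these logarithms is Gaussian, with mean at most $k\eps_0$ and variance $2k\eps_0$. So for large $q$ we resort to a point mass with probability at most $k^2e^{-1/(16k\eps_0)}$. This is less than $\eps_0/k$, since $\eps_0\le(2k)^{-10}$. As $|m^0|^2\le k$, this proves~\eqref{eq:star}.

Now let $\mathcal K$ be the compact convex set of centered $\nu$ with $\E_\nu\,m^j(m^j)\tp\preceq6\eps_j\,\Id$ for all $j$. For $\nu\in\mathcal K$, and given $t,\pi^0,\ldots,\pi^{j-1}$, define
\[
V=d\phi\gamma^2\;B^jJ\;\E_\nu\big[\mu^j(\mu^j)\tp\big]\;JB^j\,.
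\]
The expectation has norm at most $12\eps_j+12\eps_{j+1}=36\eps_j$, so $\|V\|\le\eps_j$ by~\eqref{eq:small}. We define the rounding at a light vertex as follows. Draw $h'$ from $\bar\pi^j$, observe $(\eps_j\Id-V)^{1/2}h'+\zeta$, update $\bar\pi^j$ by Bayes' rule, and discretize. This preserves the mean, and is continuous in $\nu$.

Run Step~1 with $\nu$ and these roundings. Let $\Gamma(\nu)$ be the law of a vertex's public label, weighted by its number of open half-edges. Then $\Gamma$ is continuous. Given the layer, the roles of the half-edges, and $\pi^0,\ldots,\pi^{j-1}$, the mean of $\bar\pi^j$ is uniform, and hence so is the mean of $\pi^j$. So $m^j$ has conditional mean zero, and $\Gamma(\nu)$ is centered. For the same reason, and because the provisional $h$ is uniform, each request has marginal law $\nu$ given the layer and the roles.

Finally, let $d\to\infty$, recalling that $d\gamma^2$ and the set of labels stay fixed. Given the provisional $h$, the central limit theorem and the law of large numbers show that, jointly over $h'\in\HH_j$,
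\[
\ln\Lambda^j(h')\ \longrightarrow\ \big\langle h',\,Vh+V^{1/2}\zeta'\big\rangle-\tfrac12\,{h'}\tp Vh'
\]
in distribution, where $\zeta'$ is a standard Gaussian. The convergence is uniform over $\mathcal K$, since the inputs are bounded. The limit is the log-likelihood of an observation $V^{1/2}h+\zeta'$. Together with the observation made by the rounding, this is equivalent to observing $\sqrt{\eps_j}\,h+\zeta$.

The probability of being heavy tends to zero, and the number of open half-edges is concentrated. So both $\Gamma(\nu)$ and the unweighted law of the public label converge to $\nu^*$, uniformly over $\mathcal K$. By~\eqref{eq:star}, for large $d$ we have $\E|m^0_v|^2\le6k\eps_0$, and $\Gamma$ maps $\mathcal K$ into itself. Brouwer's theorem gives a fixed point $\nu=\Gamma(\nu)$, which has all the stated properties.

\section{Proof of Lemma~\ref{lem:typical}}

Let $\eps=n^{-1/2}(\ln n)^{1/4}$. By Lemma~\ref{lem:fixed} and Chebyshev's inequality, with high probability Step~1 produces layer sizes and counts $U_p$ within $\eps n$ of their means, and has $\sum_vd_v^2=O(n)$. Condition on such a result. Then every request always has $\Omega(n)$ partners, so the sampler does not give up.

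For each $p$ in the support of $\nu$, each $j<R$, and each $h\in\HH_j$, let $Y_{p,j,h}$ be the average of $\one\{h^j_u=h\}-\pi^j_u(h)$ over the unmatched open half-edges with label $p$, where $u$ is the vertex of the half-edge. We count a term as zero until $h^j_u$ has been chosen. Say this variable belongs to the \emph{stage} given by level $j$ and the layer of $p$. All these variables start at zero.

Consider a gate $(v,j)$, and let $\Delta$ be the current maximum of $|Y|$ over the variables of earlier stages. A uniformly random partner supplies an input whose law is within $O(\Delta)$ of the reference law. Requiring the partners to be distinct changes their joint law by $O(1/n)$. By Lemma~\ref{lem:gate}, the average of $\Phi^j_v$ over its output is $1$ plus terms that each have reference mean zero in at least three inputs separately. Expanding around the reference law shows that:
\begin{enumerate}
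\item the normalizer is $1+O(\Delta^3+1/n)$;
\item each half-edge picks a partner uniformly, up to a factor $1+O(\Delta^2+1/n)$;
\item the law of $h^j_v$ is within $O(\Delta+1/n)$ of $\pi^j_v$.
\end{enumerate}

Removing a uniformly random term does not change the expectation of an average. So by~(2), the gate changes the conditional expectation of any $Y$ by $O((\Delta^2+1/n)/n)$. If $Y$ belongs to the current stage, then by~(3) there is a further change of $O(d_v(\Delta+1/n)/n)$. The actual change is always $O((1+d_v)/n)$. The martingale part of each $Y$ therefore has variance $O(1/n)$, and by Doob's inequality it stays below $\eps$ in absolute value with high probability.

Up to the first time that some $|Y|$ exceeds $n^{-1/3}$, each $|Y|$ is thus at most $\eps+O(n^{-2/3})$, plus a constant times the largest value taken so far by the variables of earlier stages. There are boundedly many stages, so by induction every $|Y|$ is $O(\eps)$, and that time never comes.

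By~(1), every normalizer is then $1+O(1/n)$. By~(3) and Doob's inequality again, each group has $n/kT+O(\eps n)$ vertices in each layer with high probability, so $(x,t)$ is balanced.

\end{document}
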